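# Three Dimension Exponents for Quantum Network Flows That Solve Linear Equations

Claude

*Autonomous unpublished manuscript*

## Abstract

A network of $N$ quantum registers can solve a linear system in $m$ unknowns by combining row-local pumping with swaps. For unit pumping rates and a unique solution, the known time guarantee is $mN/\mu$ up to logarithms, where $\mu$ is the gap of the summed row projectors. We determine the least exponent $\alpha$ in a worst-case guarantee $m^\alpha(N/\mu)\operatorname{polylog}N$ for three architectures. The exponent is $1$ for swap networks of $(m+1)$-level registers whose bounded row-local generators keep the solution stationary. It is $1/2$ when rows act through unit-rate absorption and the swapped registers carry memory. It is $0$ when, with the same access to the rows, the registers may interact arbitrarily. Explicit time-independent flows attain the last two exponents on every connected graph. The first uses decoy states and an ordinary swap gain. The second uses stimulated emission and polynomially large gains. The lower bounds use overdetermined systems with $\mu=\Omega(\log m)$, and the third is nearly tight when $N$ is within a polylogarithmic factor of $m$.

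## 1. Introduction

When the rows of a linear system are held by different nodes, the system can be solved by a flow that enforces each row locally and averages over neighbors (Shi et al. 2017). Jiang et al. (2026) gave a quantum version. Each node pumps its register out of the direction forbidden by its row, and neighboring registers are swapped as in quantum consensus (Shi et al. 2016). The node marginals obey a closed linear equation. Its large-gain rate $\bar\lambda$ satisfies

$$\frac{\mu}{N(m+1)}\le\bar\lambda\le\frac{\mu}{2N}.\tag{1}$$

The ends of this interval differ by a factor of order $m$, which is exponential in the number of qubits per register. The loss occurs because the pump spreads population over $m$ directions, only one of which is the solution. We ask whether another pump can avoid this loss and, if not, which part of the architecture must change.

Shang (2026) obtains a dimension-independent mixing time on one register by resetting to the homogenizing level. That guarantee is governed by $\sigma_{\min}(A)^2$, which can be smaller than $\mu$ by a factor $m+1$. Its matching lower bound concerns that particular generator. Our lower bounds apply to whole classes of generators.

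The problem is also a search problem with dissipative access. Faulty or noisy oracles can destroy Grover's speedup (Regev & Schiff 2008; Rosmanis 2023). Rudolph & Grover (2002) search for one absorber using interaction-free measurement. Here every direction except the target is absorbed, and we show that a quadratic speedup survives. Our lower bounds build on the pure-state comparison of Regev & Schiff and the overlap arguments of Ambainis (2002) and Massar et al. (2001).

The network offers a further resource. A unique solution requires $N\ge m$ rows, so there are always enough registers for bosonic stimulation to offset the $m$ competing directions. We exploit this through optimal cloning (Werner 1998), realized by stimulated emission (Simon et al. 2000). Our edge coupling adapts the dissipative condensation of Diehl et al. (2008); see also Ticozzi (2016).

We prove three results for uniquely solvable systems. The solver classes are defined in Section 2.2.

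- For $4\log(100m)\le\mu\le N/(3m)$, bare solvers need time $\Omega(mN/\mu)$, closed solvers need $\Omega(\sqrt m\,N/\mu)$, and interacting solvers need $\Omega(m/\mu)$. These bounds hold for every graph and every gain.
- For all sufficiently large $m$, a closed solver attains time $O(\sqrt m\,N\log^2N/\mu)$. It uses $O(\log m+\log\log N)$ qubits per node and the same swap gain as the original flow.
- A nearest-neighbor interacting solver with polynomially large gains attains time $O(N\log N/\mu)$. It adds one level to each register and one auxiliary register to the whole network.

*Notation:* We write $\|\cdot\|$ for the vector or operator norm, and $\|\cdot\|_1,\|\cdot\|_2$ for the trace and Hilbert–Schmidt norms. Adjoint generators carry the norm induced by $\|\cdot\|$. A superscript $(k)$ denotes action at node $k$, and $Q^+$ is the pseudoinverse of $Q$. Logarithms are natural, and all spaces are finite dimensional.

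## 2. Problem Setup and Solver Constructions

### 2.1 Encoding and Solution Time

Let $Az=b$ have $N\ge2$ nonzero augmented rows and a unique solution $z^\star\in\mathbb C^m$. Put $d=m+1$. Node $k$ holds the normalized $k$th row $\langle a_k|$ of $[A,-b]$. The operator

$$Q=\sum_{k=1}^N|a_k\rangle\langle a_k|$$

has kernel spanned by the unit vector $x\propto(z^\star,1)$. We call the system *$\mu$-admissible* if all positive eigenvalues of $Q$ are at least $\mu$. This forces $m\le N$ and $\mu\le N/m$.

The communication graph is connected, with edge weights $w_e>0$, Laplacian $L$, and algebraic connectivity $\lambda_2$. If $U_e$ exchanges the registers at the ends of $e$, the swap generator with gain $K$ is

$$K\sum_e w_e(U_e\rho U_e-\rho).\tag{2}$$

A general register is $(\mathbb C^d\oplus\mathbb C|0\rangle)\otimes\mathcal M$. The first factor is the *port*, the level $|0\rangle$ means that the port is empty, and $\mathcal M$ is memory. For a unit vector $a\in\mathbb C^d$, let $\Pi_a=|a\rangle\langle a|\otimes I_{\mathcal M}$. The network fidelity is

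$$F(t)=\operatorname{Tr}\bigl(\Pi_x^{\otimes N}\rho(t)\bigr).$$

An object is *data-independent* if it depends only on $m,N,\mu$ and the graph. A solver *has time $T$* if, from a data-independent initial state, it achieves $F(T)\ge0.99$ on every $\mu$-admissible system.

### 2.2 Row Absorbers and Solver Classes

A *row absorber* at node $k$ is a generator

$$\mathcal D_k(\varrho)=\mathcal R_{k,a_k}(\Pi_{a_k}\varrho\,\Pi_{a_k})-\tfrac12\{\Pi_{a_k},\varrho\}.\tag{3}$$

The reset channel $\mathcal R_{k,a_k}$ may depend arbitrarily on the node and its row. The pump of Jiang et al. resets to $(I_d-|a_k\rangle\langle a_k|)/m$. Our constructions use only the *plain absorber*, whose single jump operator $|0\rangle\langle a_k|$ empties the port.

We consider three classes.

- A **bare solver** has registers $\mathbb C^d$, the swaps (2), and a time-independent Lindblad generator $\mathcal L_{k,a_k}$ at each node. These generators need not have the form (3). We require $\|\mathcal L_{k,a_k}(X)\|_1\le2\|X\|_1$, and that $x^{\otimes N}$ be stationary for every uniquely solvable system.
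- A **closed solver** has identical registers with arbitrary memory. It uses swaps, row absorbers, and data-independent Lindblad generators on single registers. Its node marginals therefore obey a closed equation.
- An **interacting solver** has arbitrary memories, row absorbers, and any data-independent Lindblad generator on the whole network.

In the last two classes, the data-independent terms may be arbitrarily strong and piecewise continuous in time.

The unit-rate flow of Jiang et al. belongs to all three classes. For $K\lambda_2\ge2$, their Theorems 1 and 2 give

$$1-F(t)\le\sqrt2\,N\exp\Bigl(-\frac{\mu t}{2N(m+1)}\Bigr).\tag{4}$$

### 2.3 Decoy Solver

This construction implements amplitude amplification (Brassard et al. 2002) with absorbers. An absorption would normally reveal that the register does not hold the solution. To prevent this, a register that holds the solution sometimes stores it and presents a decoy.

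A *slot* consists of two copies of $\mathbb C^d\oplus\mathbb C|0\rangle$, called the signal and the idler. Define

$$o=|0,0\rangle,\qquad \Phi=d^{-1/2}\sum_{i=1}^d|i,i\rangle,\qquad c=2^{-1/2}.$$

Let $G$ be the slot unitary with $Go=c(o+\Phi)$ and $G\Phi=c(\Phi-o)$ that fixes $\{o,\Phi\}^\perp$. Define an isometry from one slot to two by

$$Eo=Go\otimes o,\qquad Eu=c\,(Gu\otimes o+\Phi\otimes u)\quad(u\perp o).\tag{5}$$

The first slot is the *working slot*, and its signal is the port. The second is the *spare slot*.

*Decoding* maps two slots to one. It tests whether the port is empty while the working idler is occupied. If so, it discards the working slot. Otherwise, it discards the spare slot.

Each register holds two slots and a clock with values $0,\dots,R\ell$, where $R=\lceil\pi\sqrt d\rceil$ and $\ell$ is chosen below. The clock makes the flow autonomous, as in dissipative computation (Verstraete et al. 2009). The *tick* channel $\mathcal T$ measures the clock and acts according to its value $j$.

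1. If $j<R\ell$, it sets the clock to $j+1$. If $\ell$ divides $j+1$, it also decodes. The decoded slot is re-encoded by $E$ when $j+1<R\ell$. When $j+1=R\ell$, it becomes the working slot and the spare slot is set to $o$.
2. If $j=R\ell$, it resets the working idler and the spare slot to empty, and tests whether the port is empty. If so, it *restarts* by preparing $Eo$ with clock $0$.

The **decoy solver** consists of the swaps (2), the plain absorbers, and the generator $(\mu/N)(\mathcal T-\mathrm{id})$ on each register. It is a closed solver.

### 2.4 Stimulated Solver

Now each node has only a port, except that node $1$ also has an idler $\mathbb C^d\oplus\mathbb C|0\rangle$. The operators $U_e$ exchange ports.

For $e=\{j,k\}$, decompose the antisymmetric projector as

$$\Delta_e=\tfrac12(I-U_e)=\Delta_{e,1}+\Delta_{e,2},$$

according to whether one or two ports are occupied. Put $Z_j=I-2|0\rangle\langle0|^{(j)}$. Let $\mathcal S_e$ be the dissipator with jump operators

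$$Z_j\Delta_{e,1}\qquad\text{and}\qquad|0,0\rangle\langle\phi|,$$

where $\phi$ runs over an orthonormal basis of the antisymmetric subspace of $\mathbb C^d\otimes\mathbb C^d$. These jumps symmetrize the position of a vacancy and erase antisymmetric pairs. Set $\mathcal S=\sum_ew_e\mathcal S_e$.

The source $\mathcal G$ acts on the port and idler of node $1$. Its Hamiltonian is

$$H=\sum_{i=1}^d\bigl(|i,i\rangle\langle0,0|+|0,0\rangle\langle i,i|\bigr),$$

and its jump operators are $|0\rangle\langle i|$ on the idler, for $1\le i\le d$.

With $\mathcal D$ the sum of the plain absorbers, the **stimulated solver** is

$$\dot\rho=(K\mathcal S+g\mathcal G+\mathcal D)(\rho).\tag{6}$$

Only $\mathcal D$ depends on the data. The vector $\Omega=x^{\otimes N}\otimes|0\rangle$ is stationary under all three terms.

## 3. Convergence and Rate Analysis

### 3.1 Lower Bounds for the Three Classes

**Theorem 1.** *Let $m\ge2$ and $4\log(100m)\le\mu\le N/(3m)$. On any graph and at any gain, a solver that has time $T$ satisfies*

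$$T\ge\frac{(m-1)N}{25\mu}\ \ \text{(bare)},\qquad T\ge\frac{\sqrt{m-1}\,N}{5\mu}\ \ \text{(closed)},\qquad T\ge\frac{m-1}{25\mu}\ \ \text{(interacting)}.$$

The first bound shows that no choice of reset states or bounded local Hamiltonians removes the factor $m$ from (4) within the bare class. The other two hold even if an absorption writes the row into memory.

### 3.2 Convergence with Closed Marginals

**Theorem 2.** *There are absolute constants $m_0,C_0,c_0>0$ with the following property. Let $m\ge m_0$, $\ell=\lceil C_0\log N\rceil$, and $K\lambda_2\ge2$. For every $\mu$-admissible system and every initial state, the decoy solver satisfies*

$$1-F(t)\le2N\exp\Bigl(-\frac{c_0\mu t}{N\sqrt m\,\log N}\Bigr).$$

Memory thus gives a quadratic improvement in dimension while keeping the marginal equation closed. By Theorem 1, further memory cannot lower the exponent.

### 3.3 Convergence with Interacting Registers

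**Theorem 3.** *Let $0<\eta<1$. There are data-independent numbers $g$ and $K_0$, bounded by a fixed polynomial in $N$, $1/\mu$ and $1/\eta$, with the following property. If $K\lambda_2\ge K_0$, then for every $\mu$-admissible system and every initial state, the flow (6) satisfies*

$$1-F(t)\le\frac{23N^2}{\eta^3}\exp\Bigl(-\frac{(1-\eta)\mu t}{N+m}\Bigr).$$

Since $N\ge m$, the infidelity decays at rate at least $(1-\eta)\mu/(2N)$. In the large-gain limit, if $n$ ports hold $x$, a vacancy is refilled with $x$ with probability $(n+1)/(N+m)$. For the original pump this probability is $1/m$, regardless of $n$.

The polynomial in Theorem 3 has high degree, and we have not optimized it. The theorem bounds evolution time at unit absorption rate. It does not give a saving in communication or gate count.

## 4. Comparison with the Original Flow

The table collects the bounds. The necessary times assume the parameter range of Theorem 1, and the sufficient times assume the gains stated above.

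| Class | Necessary time | Sufficient time |
|---|---|---|
| Bare | $\Omega(mN/\mu)$ | $O(mN\log N/\mu)$, by (4) |
| Closed | $\Omega(\sqrt m\,N/\mu)$ | $O(\sqrt m\,N\log^2N/\mu)$ |
| Interacting | $\Omega(m/\mu)$ | $O(N\log N/\mu)$ |

For $m<m_0$, the second upper bound follows from (4). Taking $\mu=4\log(100m)$ and $N=\lceil3m\mu\rceil$ gives optimal times $m^2$, $m^{3/2}$ and $m$, up to logarithmic factors. The least exponents in a guarantee $m^\alpha(N/\mu)\operatorname{polylog}N$ are therefore $1$, $1/2$ and $0$.

The next proposition identifies the systems on which the original flow incurs the dimension factor. For a unique solution, its limiting rate $\bar\lambda$ is the least eigenvalue of $-N^{-1}\sum_k\mathcal D_k$ on traceless Hermitian operators, with $\mathcal D_k$ the original pump (Jiang et al. 2026, Theorem 2).

**Proposition 1.** *For a unique solution and unit pumping rates,*

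$$\frac1{3N\operatorname{Tr}Q^+}\le\bar\lambda\le\frac2{N\operatorname{Tr}Q^+}.$$

The lower end of (1) is thus the true order whenever a fixed fraction of the positive eigenvalues of $Q$ are comparable to the smallest one.

## 5. Conclusions

For uniquely solvable systems, the worst-case dimension exponent is $1$ for bare solvers, $1/2$ for closed solvers, and $0$ for interacting solvers. Two questions are not settled here. One is the least gain that achieves the last exponent. The other is the optimal time of interacting solvers when $N$ is much larger than $m$.

## Appendix A. Proofs of Main Results

### A.1 Proof of Theorem 1

**Lemma 1.** *Let $\mathcal B(t)$ be a Lindblad generator and let $D(t),D'(t)\succeq0$. Let $\sigma$ solve $\dot\sigma=\mathcal B(\sigma)-\frac12\{D,\sigma\}$, and let $\sigma'$ solve the same equation with $D'$, from the same state. They have purifications $\psi,\psi'$ with $\psi(0)=\psi'(0)$ and*

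$$\frac d{dt}\|\psi\|^2=-\langle\psi,D\psi\rangle,\qquad\frac d{dt}\langle\psi,\psi'\rangle=-\tfrac12\langle\psi,(D+D')\psi'\rangle.\tag{7}$$

*Proof.* Evolve $\left(\begin{smallmatrix}1&1\\1&1\end{smallmatrix}\right)\otimes\sigma(0)$ under $\mathrm{id}_2\otimes\mathcal B-\frac12\{\operatorname{diag}(D,D'),\cdot\}$. This evolution is completely positive, so the block matrix has a purification $(\psi,\psi')$ at each time. Taking traces of the block equations gives (7). ∎

In each application, $\mathcal B$ omits some absorbers and $D$ is the sum of their projectors. Then $\sigma$ is the part of the true state in which none of them has fired. Hence $\sigma$ is dominated by the true state, and $\int_0^T\langle\psi,D\psi\rangle\,dt$ is the probability that one has fired.

*Hard systems.* Fix an orthonormal basis $v_0,\dots,v_m$ of $\mathbb C^d$ whose last coordinates all equal $d^{-1/2}$. Put $M=\lceil2m\mu\rceil\le3m\mu\le N$.

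Choose $s$ uniformly from $\{1,\dots,m\}$. For $k\le M$, choose $y_k$ independently and uniformly from $\{0,\dots,m\}\setminus\{s\}$. For $k>M$, set $y_k=0$. Give node $k$ the row $a_k=v_{y_k}$.

By Chernoff's bound, every label other than $s$ occurs at least $\mu$ times, except with probability at most $me^{-\mu/4}\le0.01$. When they all do, the system is $\mu$-admissible with $x=v_s$.

Next choose $r$ uniformly from $\{1,\dots,m\}\setminus\{s\}$ and let $S=\{k:y_k=r\}$. The *partner* system $y'$ replaces $r$ by $s$ on $S$. The triples $(s,r,y)$ and $(r,s,y')$ have the same distribution.

*Exposure.* For a bare or closed solver, represent the swaps by Poisson events and follow a uniformly chosen register. Its path is independent of the system. Conditional on the path, its state evolves under the local generator of the node it occupies. Let $\iota_k(t)$ indicate that this node is $k$.

Let $\epsilon$ be the probability, given the path and the system, that this register fails the test $\Pi_{v_s}$ at time $T$. Then $\mathbb E\epsilon\le0.02$.

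For an interacting solver, follow the whole network and set $\iota_k=1$. In all cases, put

$$T_k=\int_0^T\iota_k\,dt,\qquad T_S=\sum_{k\in S}T_k,\qquad\bar T=\mathbb E\sum_{k\le M}T_k.$$

Then $\mathbb ET_S=\bar T/m$. For a followed register $\bar T=MT/N$, and for the whole network $\bar T=MT$.

*Few absorptions.* Consider a closed or interacting solver. Given the path and the system, let $p_k$ be the probability that node $k\le M$ fires on the followed state by time $T$.

Apply Lemma 1 with that absorber omitted, $D=\iota_k\Pi_{a_k}$, and $D'=0$. Put $q_k=\int_0^T\|D\psi'\|^2dt$. By (7) and Cauchy–Schwarz,

$$\frac{p_k}2\le1-\sqrt{1-p_k}\le1-\operatorname{Re}\langle\psi(T),\psi'(T)\rangle\le\frac12\sqrt{p_kq_k}.$$

Thus $p_k\le q_k$. The state $\sigma'$ does not depend on $y_k$, and the $m$ possible projectors at node $k$ are orthogonal. Averaging over $y_k$ gives $\mathbb Ep_k\le\mathbb ET_k/m$.

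Let $p$ be the probability that some node of $S$ fires. Given $(s,y)$, each node belongs to $S$ with probability at most $1/(m-1)$. A union bound yields

$$\mathbb Ep\le\frac{\bar T}{m(m-1)}.\tag{8}$$

The partner quantities $p'$ and $\epsilon'$ have the same expectations as $p$ and $\epsilon$.

*Closed solvers.* Omit the absorbers of $S$, so that the system and its partner have the same $\mathcal B$. With $\iota_S=\sum_{k\in S}\iota_k\in\{0,1\}$, take $D=\iota_S\Pi_{v_r}$ and $D'=\iota_S\Pi_{v_s}$. Equation (7) gives

$$|1-\langle\psi(T),\psi'(T)\rangle|\le\frac12\int_0^T\iota_S\bigl(\|D\psi\|+\|D'\psi'\|\bigr)dt\le\frac12\sqrt{T_S}\,\bigl(\sqrt p+\sqrt{p'}\bigr).$$

The two targets are orthogonal, so at time $T$

$$|\langle\psi,\psi'\rangle|\le\|(I-\Pi_{v_s})\psi\|+\|\Pi_{v_s}\psi'\|\le\sqrt\epsilon+\sqrt{\epsilon'}.$$

Taking expectations and using (8) and Cauchy–Schwarz, we obtain

$$0.7\le1-2\sqrt{0.02}\le\frac{\bar T}{m\sqrt{m-1}}\le\frac{3\mu T}{N\sqrt{m-1}}.$$

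This proves the second bound.

*Bare solvers.* Fix $k$ and $a=v_j$. Every unit vector $x\perp a$ with nonzero last coordinate is the solution state of some system with $a_k=a$. Stationarity and a partial trace give $\mathcal L_{k,a}(|x\rangle\langle x|)=0$. By continuity, this holds for all $x\perp a$.

Testing this identity on vectors orthogonal to $x$ shows that $x$ is an eigenvector of every jump operator. Each jump therefore acts as a scalar on $a^\perp$. Subtract these scalars, making the corresponding change of Hamiltonian. The jumps now have the form $|\phi\rangle\langle a|$. Every vector of $a^\perp$ is then an eigenvector of the new Hamiltonian. Consequently,

$$\mathcal L_{k,a}(\varrho)=\gamma\bigl(\langle a|\varrho|a\rangle\,\varsigma-\tfrac12\{\Pi_a,\varrho\}\bigr)-ih[\Pi_a,\varrho]$$

for a state $\varsigma$, a rate $\gamma\ge0$, and a real number $h$. Applying the norm bound to $|a\rangle\langle x|$ gives $\gamma\le4$.

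The diagonal of the followed register in the basis $(v_j)$ is therefore a classical Markov chain. Tests arrive at rate $4$, and a test at node $k$ is a *hit* if the current label equals $y_k$. After a hit, with probability $\gamma/4$, the label is redrawn from the diagonal of $\varsigma$.

Until its first hit at $k\le M$, the chain agrees with one that ignores node $k$. That chain does not depend on $y_k$, so the averaged probability of a hit at $k$ is at most $4\mathbb ET_k/m$. Thus (8) holds for hits, with an extra factor $4$.

Couple the chains of the system and its partner until either has a hit in $S$. If they agree at time $T$, at least one is wrong. Hence $1\le\epsilon+\epsilon'+p+p'$, and

$$0.96\le\frac{8\bar T}{m(m-1)}\le\frac{24\mu T}{N(m-1)}.$$

This proves the first bound.

*Interacting solvers.* Suppose that $T<(m-1)/(25\mu)$. Put $\theta=3/\sqrt N$ and $u=\theta\sqrt{|S|T}$. Then $\mathbb Ep\le0.12$ by (8), and $\mathbb Eu^2\le9T/m<0.02$ because $\mu>21$. By Markov's inequality, some $\mu$-admissible outcome has $p\le1/2$ and $u\le0.2$. Fix it.

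On $S$, replace $a=v_r$ by $a'=\cos\theta\,v_r-\sin\theta\,v_s$. The spectrum of $Q$ is unchanged. The new kernel vector $x'=\cos\theta\,v_s+\sin\theta\,v_r$ has positive last coordinate, so the new system is also $\mu$-admissible.

Apply Lemma 1 with $D=\sum_{k\in S}\Pi_a^{(k)}$ and $D'=\sum_{k\in S}\Pi_{a'}^{(k)}$. For $\chi=\psi-\psi'$,

$$\frac d{dt}\|\chi\|^2=-\operatorname{Re}\langle\chi,D\psi-D'\psi'\rangle.$$

At each node of $S$, the difference $J=\Pi_a-\Pi_{a'}$ has norm at most $\theta$, and

$$\Pi_a\psi-\Pi_{a'}\psi'=\Pi_{a'}\chi+\Pi_{a'}J\psi+J\Pi_a\psi.$$

That node contributes at most

$$-\|\Pi_{a'}\chi\|^2+\theta\|\Pi_{a'}\chi\|+\theta\|\chi\|\,\|\Pi_a\psi\|\le\theta^2/4+\theta\|\chi\|\,\|\Pi_a\psi\|.$$

Let $z=\sup_{t\le T}\|\chi\|$. Summing, integrating, and applying Cauchy–Schwarz gives $z^2\le u^2/4+uz$. Hence $z\le1.25u\le0.25$.

Finally, put $P=\Pi_x^{\otimes N}$ and $P'=\Pi_{x'}^{\otimes N}$. Then $\|PP'\|=\cos^N\theta\le e^{-9/2}<0.02$. Correctness on both systems gives, at time $T$,

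$$\|\psi\|\le\|(I-P)\psi\|+\|\chi\|+\|(I-P')\psi'\|+\|PP'\|\le0.47.$$

This contradicts $\|\psi\|^2=1-p\ge1/2$. ∎

### A.2 Proof of Theorem 2

Follow one register. Its position is a random walk with generator $-KL$, and its ticks form an independent Poisson process of rate $\mu/N$.

Let $\omega$ be the register state with port $x$, clock $R\ell$, and all other factors empty. Ticks and absorbers fix $\omega$. A channel fixing a pure state cannot decrease the weight on that state.

*Filtering.* Condition on the path and the tick times during a block of $\ell$ ticks. The absorbers act on the port with Kraus operators

$$|0\rangle\langle0|+C,\qquad|0\rangle\langle u|(I_d-C^\dagger C)^{1/2},$$

where $u$ runs over an orthonormal basis of $x^\perp\subset\mathbb C^d$. Here $C$ is the no-jump contraction on $\mathbb C^d$. It fixes $x$ and preserves $x^\perp$.

Call the case $C=|x\rangle\langle x|$ the *ideal filter*, and put $\delta=\|C|_{x^\perp}\|$. The actual and ideal Stinespring isometries differ by at most $\sqrt2\,\delta$. The channels therefore differ by at most $3\delta$ in diamond norm.

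For a fixed duration $t$, let $X_k(t)$ be the expectation of $C(I_d-|x\rangle\langle x|)C^\dagger$ multiplied by the indicator that the walk ends at $k$. These operators are supported on $x^\perp$ and satisfy

$$\dot X_k=-K\sum_jL_{kj}X_j-\tfrac12\{|a_k\rangle\langle a_k|,X_k\}.$$

As in the gain estimate of Jiang et al., write $X_k=\bar X+Y_k$ with $\sum_kY_k=0$. Since $\|X_ka_k\|^2\ge\frac12\|\bar Xa_k\|^2-\|Y_k\|_2^2$,

$$-\frac12\frac d{dt}\sum_k\|X_k\|_2^2\ge\frac\mu2\|\bar X\|_2^2+(K\lambda_2-1)\sum_k\|Y_k\|_2^2\ge\frac\mu{2N}\sum_k\|X_k\|_2^2.$$

It follows that $\sum_k\operatorname{Tr}X_k(t)\le m\sqrt N\,e^{-\mu t/(2N)}$. A block lasts for a sum of $\ell$ independent exponential times of rate $\mu/N$. From every starting node, therefore,

$$\mathbb E\delta^2\le\bar\delta^2:=N^{3/2}(2/3)^\ell.\tag{9}$$

*Amplification.* Put $\xi=x\otimes\bar x$, where $\bar x$ is the complex conjugate of $x$, and $\zeta=d^{-1/2}$. Then $\Phi=\zeta\xi+\zeta\sum_uu\otimes\bar u$. With $\alpha_1=\alpha-(1-c)\zeta\beta$, equation (5) gives

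$$E(\alpha o+\beta\xi)=c\bigl[(\alpha-c\zeta\beta)o+\beta\xi\bigr]\otimes o+c\,\Phi\otimes(\alpha_1o+\beta\xi).$$

The no-jump operator of the ideal filter fixes $o$ and $\xi$, and maps $\Phi$ to $\zeta\xi$. Each of the other $m$ Kraus operators annihilates $o$ and $\xi$, and maps $\Phi$ to $\zeta|0\rangle\otimes\bar u$.

Encoding, ideal filtering and decoding therefore preserve $\operatorname{span}\{o,\xi\}$. In the basis $(o,\xi)$, the resulting channel has Kraus operators

$$c\sqrt{1-\zeta^2}\begin{pmatrix}1&-(1-c)\zeta\\0&1\end{pmatrix},\qquad c\begin{pmatrix}1&-c\zeta\\\zeta&1-(1-c)\zeta^2\end{pmatrix},\qquad c\zeta\begin{pmatrix}0&0\\0&1\end{pmatrix}.$$

This channel maps $\varrho$ to

$$\varrho+\frac\zeta2\Bigl[\begin{pmatrix}0&-1\\1&0\end{pmatrix},\varrho\Bigr]+O(\zeta^2).$$

It is thus within $O(\zeta^2)$ of a rotation through $\zeta/2$. Since $R\zeta/2=\pi/2+O(\zeta)$, the $R$ ideal rounds take $o$ to within $O(\zeta)$ of $\xi$.

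Now replace the ideal filters by the actual ones. By (9), at $R\ell+1$ ticks after a restart, the expected weight outside $\omega$ is at most $O(\zeta)+3R\bar\delta$.

*Arbitrary initial states.* Within $R\ell+1$ ticks, some tick reads $R\ell$. Consider the branch in which neither that tick nor the next $\ell$ ticks cause a restart. Its port state is $C\varrho C^\dagger$ for a subnormalized state $\varrho$ on $\mathbb C^d$. Its expected weight outside $\omega$ is at most $\bar\delta^2$.

Every other branch restarts, and the preceding estimate applies by the Markov property. After $n_*=2R\ell+\ell+2$ ticks, the weight outside $\omega$ is at most $O(\zeta)+3R\bar\delta+\bar\delta^2$. This is at most $1/4$ for suitable $m_0$ and $C_0$.

By Markov's inequality, these ticks occur before $T_0=4n_*N/\mu$ with probability at least $3/4$. The error at time $T_0$ is therefore at most $1/2$, from every state and node.

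For each starting node, the observable giving this error is positive, annihilates $\omega$, and has norm at most $1/2$. It is bounded by $\frac12(I-|\omega\rangle\langle\omega|)$. The error thus halves in every interval of length $T_0$. A union bound over registers gives $1-F(t)\le2N\,2^{-t/T_0}$, where $T_0=O(N\sqrt m\log N/\mu)$. ∎

### A.3 Proof of Theorem 3

Let a Lindblad generator $\mathcal L$ have the pure stationary state $\Omega$, and put $\Theta=I-|\Omega\rangle\langle\Omega|$. For $\lambda>0$, a *$\lambda$-certificate* is an operator $V\succeq0$ such that

$$V\Omega=0,\qquad\mathcal L^\dagger(V)+\lambda V\preceq-\Theta.$$

The error $q(t)=\operatorname{Tr}(\Theta\rho(t))$ is nonincreasing, and a certificate gives $\int_0^te^{\lambda t'}q(t')\,dt'\le\|V\|$. Hence

$$q(t)\le(1+\lambda\|V\|)e^{-\lambda t}.\tag{10}$$

The next lemma is a Lyapunov form of the strong-dissipation reduction of Zanardi & Campos Venuti (2014).

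**Lemma 2.** *Let $\mathcal F,\mathcal B$ be Lindblad generators, and let $P$ be a projector with $\mathcal F(PXP)=0$ for all $X$. Suppose that $\Omega\in\operatorname{ran}P$ is stationary for $\mathcal B$ and that*

$$W=\int_0^\infty e^{t\mathcal F^\dagger}(I-P)\,dt\preceq\tau I.$$

*Then $\mathcal E=\lim_{t\to\infty}e^{t\mathcal F}$ exists, and $\mathcal E\mathcal B$ is a Lindblad generator on $\operatorname{ran}P$. Suppose that this generator has a $\lambda$-certificate $V_0$ of norm at most $v$. If*

$$\beta\ge\|\mathcal B^\dagger\|+\lambda+1,\qquad K\ge2\tau\beta^3(3v+2)^2,$$

*then $K\mathcal F+\mathcal B$ has a $\lambda$-certificate of norm at most $3v+1$.*

*Proof.* Under $\mathcal F$, the weight outside $P$ is nonincreasing and integrable, so $\rho(t)-P\rho(t)P\to0$. Each $P\rho(t)P$ is stationary, so trace-norm contractivity makes $\rho(t)$ Cauchy. Thus $\mathcal E$ exists and is a channel onto the operators on $\operatorname{ran}P$. On these operators, the channels $(\mathcal Ee^{t\mathcal B/n})^n$ converge to $e^{t\mathcal E\mathcal B}$. This proves the first assertion.

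We have $WP=0$, $\mathcal F^\dagger(W)=-(I-P)$, and $\mathcal F^\dagger\mathcal E^\dagger=0$. Set

$$V=3\mathcal E^\dagger(V_0)+\frac W{\beta\tau},\qquad Y=\mathcal B^\dagger(V)+\lambda V+\Theta.$$

Then $V\succeq0$, $V\Omega=0$, $\|V\|\le3v+1$, and $\|Y\|\le y:=\beta(3v+2)$.

If $X\succeq0$ annihilates $\Omega$, so does $e^{t\mathcal B^\dagger}(X)$, and hence so does $\mathcal B^\dagger(X)$. Therefore $Y\Omega=0$ and $P\mathcal B^\dagger(W)P\preceq\beta\tau\,P\Theta P$. The certificate property of $V_0$ now gives $PYP\preceq-P\Theta P$.

For $\phi\perp\Omega$, put $\phi_0=P\phi$ and $\phi_1=(I-P)\phi$. Then

$$\langle\phi,Y\phi\rangle\le-\|\phi_0\|^2+2y\|\phi_0\|\|\phi_1\|+y\|\phi_1\|^2\le2y^2\|\phi_1\|^2.$$

It follows that

$$(K\mathcal F+\mathcal B)^\dagger(V)+\lambda V+\Theta=Y-\frac K{\beta\tau}(I-P)\preceq0.\qquad∎$$

*Relaxation of the edges.* Let $P$ project onto symmetric port states, with arbitrary idler. All jumps of $\mathcal S$ annihilate $\operatorname{ran}P$. Let $n_0$ count the empty ports, and put

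$$O=\sum_{j<k}U_{jk}+10N^2n_0,$$

where the sum is over all pairs of nodes.

Fix $e=\{j,k\}$. The jump operators give $\mathcal S_e^\dagger(U_e)=2\Delta_e$ and $\mathcal S_e^\dagger(n_0)=2\Delta_{e,2}$. Swaps disjoint from $e$ contribute zero.

The remaining part $\Sigma=\sum_{l\notin e}(U_{jl}+U_{kl})$ commutes with $U_e$. Hence $\mathcal S_e^\dagger(\Sigma)$ is supported on $\operatorname{ran}\Delta_e$ and has norm at most $4N$. Its compression to $\operatorname{ran}\Delta_{e,1}$ is

$$\Delta_{e,1}(Z_j\Sigma Z_j-\Sigma)\Delta_{e,1}=0.$$

Indeed, $Z_j$ commutes with $U_{kl}$, $Z_k$ commutes with $U_{jl}$, and $Z_j\Delta_{e,1}=-Z_k\Delta_{e,1}$.

For any vector $\phi$, put $\phi_i=\Delta_{e,i}\phi$. We obtain

$$\langle\phi,\mathcal S_e^\dagger(O)\phi\rangle\ge2\|\Delta_e\phi\|^2+(20N^2-4N)\|\phi_2\|^2-8N\|\phi_1\|\|\phi_2\|\ge\|\Delta_e\phi\|^2.$$

The interchange process has spectral gap $\lambda_2$ (Caputo et al. 2010). Consequently, $\sum_ew_e(I-U_e)\succeq\lambda_2(I-P)$ in every unitary representation of the symmetric group, where $P$ projects onto the invariant vectors. Thus $\mathcal S^\dagger(O)\succeq\frac{\lambda_2}2(I-P)$.

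The spectrum of $O$ has width at most $11N^3$. Integration shows that $\mathcal S$ satisfies the hypothesis of Lemma 2 with

$$\tau_{\mathcal S}=22N^3/\lambda_2.$$

Denote its limiting channel by $\mathcal E_{\mathcal S}$.

*Relaxation of the source.* Since $\mathcal S(XP)=-\frac12\sum_ew_e\Delta_eXP$, we have

$$\mathcal E_{\mathcal S}(XP)=PXP.\tag{11}$$

Identify symmetric port states with states of $N$ bosons. Let $B(u)$ annihilate a boson in mode $u$, and write $B_i=B(|i\rangle)$. By (11), the generator $\mathcal G_1=\mathcal E_{\mathcal S}\mathcal G$ has the original idler jumps and the Hamiltonian

$$PHP=\frac{\Gamma+\Gamma^\dagger}N,\qquad\Gamma=\sum_{i=1}^dB_i^\dagger B_0\otimes|i\rangle\langle0|.$$

Here $\Gamma^2=0$ and $\Gamma^\dagger\Gamma=n_0(N-n_0+d)\otimes|0\rangle\langle0|$.

Let $P_0\preceq P$ project onto states with no vacancy and an empty idler. The generator $\mathcal G_1$ vanishes on operators supported there. The no-jump evolution splits $\operatorname{ran}(P-P_0)$ into orthogonal blocks of two kinds.

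The first kind consists of vectors with occupied idler that are orthogonal to $\operatorname{ran}\Gamma$. They jump at rate $1$.

The second kind is $\operatorname{span}\{\phi,\Gamma\phi\}$, where $\phi$ has $h\ge1$ vacancies and an empty idler. On such a block the no-jump generator is

$$A_\nu=\begin{pmatrix}0&-i\nu\\-i\nu&-1/2\end{pmatrix},\qquad\nu^2=\frac{h(N-h+d)}{N^2}\ge\frac1N.$$

The mean time to a jump is given by the positive solution of $A_\nu^\dagger X+XA_\nu=-I$, namely

$$X=\begin{pmatrix}2+1/(4\nu^2)&-i/(2\nu)\\ i/(2\nu)&2\end{pmatrix}.$$

Its norm is at most its trace, which is at most $4+N/4$.

The number of vacancies plus the idler occupancy is conserved between jumps and falls by one at each jump. It is at most $N+1$ and vanishes exactly on $\operatorname{ran}P_0$. Thus $(\mathcal G_1,P_0)$ satisfies the hypothesis of Lemma 2 with

$$\tau_{\mathcal G}=(N+1)(4+N/4).$$

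Denote its limiting channel by $\mathcal E_{\mathcal G}$.

*The reduced flow.* We compute $\mathcal L_0=\mathcal E_{\mathcal G}\mathcal E_{\mathcal S}\mathcal D$ on $\operatorname{ran}P_0$.

A jump at node $k$ takes $\psi$ to a vacancy at $k$, with the other ports in the symmetric state $N^{-1/2}B(a_k)\psi$. Such states lie in $\mathbb C^N\otimes\operatorname{Sym}^{N-1}(\mathbb C^d)$, where the first factor records the position of the vacancy. The generator $\mathcal S$ acts only on that factor. Therefore $\mathcal E_{\mathcal S}$ returns the vector $N^{-1/2}B_0^\dagger B(a_k)\psi$.

The source then evolves in the blocks with $h=1$, all of which have the same $\nu$. After its single jump, a state $\sigma$ of $N-1$ bosons has become

$$\frac1{N+m}\sum_{i=1}^dB_i^\dagger\sigma B_i.$$

This is Werner's cloning map. Using (11) for the anticommutator, and writing $\hat Q=\sum_kB(a_k)^\dagger B(a_k)$, we obtain

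$$\mathcal L_0(\rho)=\frac1{N(N+m)}\sum_{k=1}^N\sum_{i=1}^dB_i^\dagger B(a_k)\,\rho\,B(a_k)^\dagger B_i-\frac1{2N}\{\hat Q,\rho\}.$$

*A certificate for the reduced flow.* Let $n=B(x)^\dagger B(x)$ count the ports holding the solution. Each $B(a_k)$ commutes with $n$, and $\hat Q\succeq\mu(N-n)$. On $N-1$ bosons, any function $f$ satisfies

$$\sum_{i=1}^dB_if(n)B_i^\dagger=(n+1)f(n+1)+(N+m-n-1)f(n),$$

as one sees in a mode basis containing $x$. Hence

$$\mathcal L_0^\dagger(f(n))=\frac{\hat Q\,(n+1)}{N(N+m)}\bigl(f(n+1)-f(n)\bigr).$$

Take $f(n)=(N-n)/(n+\eta)$ and $\Lambda=\mu/(N+m)$. Then

$$\mathcal L_0^\dagger(f(n))\preceq-\Lambda\,\frac{N+\eta}N\,\frac{n+1}{n+1+\eta}\,f(n)\preceq-\frac\Lambda{1+\eta}f(n).$$

Moreover, $f(N)=0$ and $f\ge1/N$ on $\{0,\dots,N-1\}$. Put $\lambda=(1-\eta)\Lambda\le1$. Since $\Lambda/(1+\eta)-\lambda\ge\eta^2\Lambda/2$, the operator

$$V_0=\frac{2N}{\eta^2\Lambda}f(n)$$

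is a $\lambda$-certificate for $\mathcal L_0$. Its norm is at most $v=2N^2/(\eta^3\Lambda)$.

*Finite gains.* Apply Lemma 2 on $\operatorname{ran}P$ with $\mathcal F=\mathcal G_1$, $\mathcal B=\mathcal E_{\mathcal S}\mathcal D$, and $\beta=O(N)$. For $g=C_1N^5v^2$ with a large absolute constant $C_1$, the generator $\mathcal E_{\mathcal S}(g\mathcal G+\mathcal D)$ has a $\lambda$-certificate of norm at most $3v+1$.

Apply the lemma again with $\mathcal F=\mathcal S$ and $\mathcal B=g\mathcal G+\mathcal D$. Since $\|H\|=\sqrt d$, we may take $\beta=O(g\sqrt N)$. Put $K_0=C_2N^5g^3v^2$ with a large absolute constant $C_2$. For $K\lambda_2\ge K_0$, the generator (6) has a $\lambda$-certificate of norm at most $9v+4$.

Both $g$ and $K_0$ are polynomially bounded, because $v\le4N^3/(\eta^3\mu)$. Finally, $1-F(t)\le q(t)$ and $1+\lambda(9v+4)\le23N^2/\eta^3$. Equation (10) proves the theorem. ∎

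### A.4 Proof of Proposition 1

For a traceless Hermitian operator $X$, the original pump satisfies

$$-\operatorname{Tr}\bigl(X\mathcal D_k(X)\bigr)=\|Xa_k\|^2+\frac1m\langle a_k|X|a_k\rangle^2.$$

The sum over $k$ lies between $\operatorname{Tr}(QX^2)$ and $2\operatorname{Tr}(QX^2)$.

*Upper bound.* Put $\kappa=\operatorname{Tr}Q^+$ and take $X=Q^+-\kappa|x\rangle\langle x|$. Then $\operatorname{Tr}(QX^2)=\kappa$ and $\|X\|_2^2\ge\kappa^2$. The Rayleigh principle gives $\bar\lambda\le2/(N\kappa)$.

*Lower bound.* Use an eigenbasis of $Q$ with eigenvalues $q_0=0,q_1,\dots,q_m$, so that

$$\operatorname{Tr}(QX^2)=\sum_{i,j}\frac{q_i+q_j}2|X_{ij}|^2.$$

Tracelessness and Cauchy–Schwarz give $X_{00}^2\le\kappa\operatorname{Tr}(QX^2)$. Every other entry has $q_i+q_j\ge1/\kappa$. Hence $\|X\|_2^2\le3\kappa\operatorname{Tr}(QX^2)$, and $\bar\lambda\ge1/(3N\kappa)$. ∎
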